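\documentclass{llncs}
\usepackage{amssymb,amsmath,mathtools,url}

\newcommand{\T}{\mathbb{T}}
\newcommand{\struct}[1]{\ensuremath{\langle #1 \rangle}}
\newcommand{\lbow}[1]{\ensuremath{{}_{#1}\!{\bowtie}}}
\newcommand{\rbow}[1]{\ensuremath{{\bowtie_{#1}}}}
\newcommand{\defi}{\stackrel{\text{def}}{=}}
\newcommand{\Lm}{\mathcal{L}}
\newcommand{\Dm}{\mathcal{D}}
\newcommand{\Fm}{\mathcal{F}}
\newcommand{\SEXP}{\Sigma_2^{\mathsf{EXP}}}
\newcommand{\SP}{\Sigma_2^{\mathsf{P}}}
\newcommand{\WP}{\mathsf{wp}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\edge}[1]{\xrightarrow{#1}}
\newcommand{\pf}[1]{\par\medskip\noindent\textbf{Proof of #1.}}

\begin{document}

\title{Decidability and Definability for Tree Shares with Left Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Tree shares model disjoint fractional permissions in concurrent separation logic. Their Boolean algebra keeps a decidable first-order theory when shares may be multiplied by constants on the right. Le, Hobor and Lin asked what happens with constants on the left, or on both sides. We settle both cases. With constants on the left, the existential theory is decidable and $\mathsf{NEXP}^{\mathsf{NP}}$-complete, whereas $\exists^*\forall^*$ formulae define exactly the recursively enumerable relations. Hence unrestricted multiplication is definable, the first-order theory is equivalent to true arithmetic, and entailment between systems of equations and nonzero constraints is undecidable. With constants on both sides, existentially quantified equations already define every recursively enumerable relation. Along the way we show that it is $\SP$-complete to decide whether some binary de Bruijn graph maps homomorphically into a given edge-labelled graph.
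\end{abstract}

\section{Introduction}\label{sec:intro}

A proof about a concurrent program has to record which thread owns how much of each resource. Fractional permissions~\cite{boyland} do this with rational numbers. The \emph{tree shares} of Dockins, Hobor and Appel~\cite{dockins} use finite binary trees with black and white leaves instead, and so retain the disjointness on which separation logic relies. Tree shares form a Boolean algebra, which supplies their addition $\oplus$. They also carry a noncommutative multiplication $\bowtie$, where $x\bowtie y$ is the portion $y$ of the share $x$. Program logics use both operators~\cite{lehobor}, but the solvers of~\cite{le12,le17} handle only addition. It is therefore important to know how much multiplication an algorithm can support.

Le, Hobor and Lin~\cite{le16,le18} established the following:
\begin{itemize}
\item the Boolean structure has an elementary first-order theory, and so does multiplication by constants on either side when the Boolean operators are absent;
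\item unrestricted multiplication on its own has a decidable existential theory and an undecidable first-order theory; and
\item the Boolean operators together with multiplication by constants \emph{on the right} have a decidable but nonelementary first-order theory.
\end{itemize}
They asked~\cite[\S6]{le18} whether the Boolean operators together with multiplication by constants \emph{on the left} have a decidable existential or first-order theory, with or without right multiplication. They also asked about the existential theory with unrestricted multiplication.

\medskip
\textbf{Contributions.} We answer these questions and determine the complexity for every number of quantifier blocks (Table~\ref{tab:results}).
\begin{itemize}
\item[\S\ref{sec:exist}] The existential theory with left multiplication is decidable, and is complete for $\SEXP=\mathsf{NEXP}^{\mathsf{NP}}$. Solutions of equations are homomorphisms out of de Bruijn graphs, and we show that the existence of such a homomorphism into a given graph is $\SP$-complete. This also gives the exact complexity, for one propositional constant, of a temporal unification problem whose decidability was announced in~\cite{vangool}.
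\item[\S\ref{sec:two}] With constants on both sides, an analogue of Matiyasevich's theorem~\cite{mat} holds: a relation on tree shares is definable by existentially quantified equations iff it is recursively enumerable. So the existential theory is undecidable, and the same is true with unrestricted multiplication.
\item[\S\ref{sec:alt}] With constants on the left only, a relation is $\exists^*\forall^*$-definable iff it is recursively enumerable. Thus decidability is lost at the first quantifier alternation, and it is lost already for entailments with nonzero constraints. The main step is to code an arbitrary finite \emph{set} of shares by seven shares.
\end{itemize}
Notation and earlier work are collected in \S\ref{sec:prelim}, and the remaining questions in \S\ref{sec:conclude}.

\begin{table}[t]
\centering
\caption{Results of this paper. Each structure has the Boolean operators and all constants. Each entry is a completeness result, and quantifier prefixes begin with $\exists$.}\label{tab:results}
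\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{l|ccc}
Multiplication & Existential & $k\geq 2$ blocks & First-order\\\hline
constants on the left & $\SEXP$ & $\Sigma^0_{k-1}$ & true arithmetic\\
constants on both sides & $\Sigma^0_1$ & $\Sigma^0_k$ & true arithmetic\\
unrestricted & $\Sigma^0_1$ & $\Sigma^0_k$ & true arithmetic
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\subsection{Complexity preliminaries}

The classes $\SP$ and $\SEXP$ consist of the problems accepted, in time $n^{O(1)}$ and $2^{n^{O(1)}}$ respectively, by alternating Turing machines that make all their existential choices before their universal ones. Completeness for them refers to polynomial-time many-one reductions. We write $\Sigma^0_k$ for the levels of the arithmetical hierarchy, so $\Sigma^0_1$ means recursively enumerable (r.e.). Completeness for these refers to computable many-one reductions. \emph{True arithmetic} is the first-order theory of $\struct{\mathbb{N},+,\times}$. An $\exists_k$ \emph{formula} is a prenex formula with $k$ alternating blocks of quantifiers, the first of them existential.

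\subsection{Overview of tree shares as sets}\label{sub:overview}

A tree share is a finite binary tree with leaves $\bullet$ (black) and $\circ$ (white) in which no two sibling leaves have the same colour. The set of shares is $\T$. We address nodes by binary words, with $0$ for left and $1$ for right, and write $B(x)$ for the set of addresses of the black leaves of $x$. A finite set of words has the form $B(x)$ iff it is \emph{reduced}, that is, prefix-free and without any pair $u0,u1$.

A \emph{point} is an element of $\{0,1\}^\omega$, and $[u]$ is the set of points with prefix $u$. We identify the share $x$ with the set $\bigcup_{u\in B(x)}[u]$. Then $B(x)$ consists of the prefix-minimal words $u$ with $[u]\subseteq x$. The shares of height at most $d$ form the collection $\T_d$ of all sets whose membership depends only on the first $d$ letters of a point. The operators $\sqcup,\sqcap,\bar\cdot$ and the order $\sqsubseteq$ are union, intersection, complement and inclusion. Addition is disjoint union, and multiplication substitutes its second argument for each black leaf of its first:
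\[
x\oplus y=z \iff x\sqcup y=z\wedge x\sqcap y=\circ,
\qquad
x\bowtie y=\{u\xi : u\in B(x),\ \xi\in y\}.
\]

For words $u,v$ we abbreviate $u\cdot x\defi[u]\bowtie x$ and $x\cdot v\defi x\bowtie[v]$. The set $uB(x)v$ is reduced, so $B(u\cdot x\cdot v)=uB(x)v$. Moreover,
\begin{equation}\label{eq:expand}
\tau\bowtie x=\bigsqcup_{u\in B(\tau)}u\cdot x,\qquad
x\bowtie\tau=\bigsqcup_{v\in B(\tau)}x\cdot v,\qquad
x\cdot 1=x\sqcap\overline{x\cdot 0}.
\end{equation}
The term $\struct{x,y}\defi 0\cdot x\sqcup 1\cdot y$ gives a bijection $\T^2\to\T$. The \emph{quotient} $u^{-1}x\defi\{\xi:u\xi\in x\}$ is the subtree of $x$ at $u$. It is a total function whose graph is an equation:
\begin{equation}\label{eq:quot}
z=u^{-1}x\iff u\cdot z=x\sqcap[u].
\end{equation}
We therefore use quotients freely in formulae. Each one can be eliminated with a fresh variable in the innermost quantifier block.

We study three structures. In all of them every share is available as a constant, written out as a tree, and $\tau$ ranges over these constants:
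\[
\Lm\defi\struct{\T,\sqcup,\sqcap,\bar\cdot,\lbow{\tau}},\quad
\Dm\defi\struct{\T,\sqcup,\sqcap,\bar\cdot,\lbow{\tau},\rbow{\tau}},\quad
\Fm\defi\struct{\T,\sqcup,\sqcap,\bar\cdot,\bowtie}.
\]
Here $\lbow{\tau}(x)=\tau\bowtie x$ and $\rbow{\tau}(x)=x\bowtie\tau$.

\subsection{Share constraints in program verification}\label{sub:program}

A verifier sends two kinds of queries to a share solver~\cite{le12,le17}: \emph{satisfiability}, $\exists\vec x.\,\Phi$, and \emph{entailment}, $\forall\vec x.\,(\Phi\rightarrow\exists\vec y.\,\Psi)$. Here $\Phi$ and $\Psi$ are conjunctions of constraints $t_1\oplus t_2=t_3$ and $t\neq\circ$ whose arguments are variables or constants. We speak of a \emph{left system} when arguments $\tau\bowtie x$ are allowed too, with $\tau$ a constant and $x$ a variable. Such a term describes an unknown portion of a known permission. Our results show that satisfiability of left systems is decidable and that their entailment is not.

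\subsection{Previous results on related equations}\label{sub:previous}

Right multiplication by a constant changes a tree only near its leaves, which is why tree automata can handle it~\cite{le16}. Left multiplication moves the entire tree. Equations in $\Lm$ have nevertheless been studied in another guise. Put $c=[1]$ and $\mathsf{X}x=\struct{x,x}$, so that $1\cdot x=c\sqcap\mathsf{X}x$ and $0\cdot x=\bar c\sqcap\mathsf{X}x$. The Boolean algebra $\T$ is freely generated by $c,\mathsf{X}c,\mathsf{X}^2c,\ldots$, so solving equations in $\Lm$ is the same as unification in the temporal logic of ``next'' with one propositional constant.

Van Gool~\cite{vangool}, reporting on joint work with Marti and Sweering, announced that this unification problem is decidable for any fixed number of constants. The translation into homomorphisms from de Bruijn graphs comes from that work, as does the idea of characterising their targets by a synchronisation condition and a condition on cycles. Lemma~\ref{lm:criterion} is a criterion of this kind. We claim no priority for it, and prove it in the form that we need. Our contribution in \S\ref{sec:exist} is the pair of matching complexity bounds, with the upper bound covering disequations. The proof of the criterion uses Krieger's marker method~\cite{krieger}. For two-sided subshifts, a related periodic point criterion is due to Salo and T\"orm\"a~\cite{salo}.

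For equations over ordinary languages, Boolean operators and two-sided concatenation are known to give computational universality~\cite{okhotin}. In \S\ref{sec:two} we follow that tradition, and use Post's device of rotating a word in order to rewrite it~\cite{post}. The difficulty with shares is that Boolean operators act on sets of points, while multiplication acts on sets of leaves.

\section{Existential theory of left structure $\Lm$}\label{sec:exist}

This section establishes the following bound.

\begin{theorem}\label{thm:exist}
The existential theory of $\Lm$ is $\SEXP$-complete. Hardness holds already for conjunctions of equations.
\end{theorem}

By the correspondence in \S\ref{sub:previous}, we obtain:

\begin{corollary}
Unifiability in the temporal logic of ``next'' with one propositional constant is $\SEXP$-complete.
\end{corollary}

A \emph{graph} $G$ is a finite set $V$ with two edge relations $\edge{0}$ and $\edge{1}$. We write $p\edge{w}q$ if a walk from $p$ to $q$ has label $w$. In this section only, we write points backwards, as left-infinite words called \emph{histories}. Prefixing a letter $a$ to a point then extends a history $\eta$ to $\eta a$. The history $\cdots www$ is denoted ${}^\omega w$.

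A \emph{run} of $G$ is a map $f$ from histories to $V$ which, for some $d$, depends only on the last $d$ letters, and which satisfies $f(\eta)\edge{a}f(\eta a)$ for all $\eta$ and $a$. In other words, a run is a label-preserving homomorphism into $G$ from the binary de Bruijn graph of some dimension $d$. Theorem~\ref{thm:exist} is a succinct version of the next result.

\begin{theorem}\label{thm:run}
Deciding whether a given graph has a run is $\SP$-complete.
\end{theorem}

\subsection{Upper bounds}

\begin{definition}
A graph is \emph{total} if it is nonempty and every vertex has an $a$-successor for both letters $a$. An \emph{$a$-move} is a map $T:V\to V$ with $p\edge{a}T(p)$ for all $p$. Given $a$-moves $T_{u,a}$ for all words $u$ with $|u|<K$ and both letters $a$, put $T_\epsilon=\mathrm{id}$ and $T_{ua}=T_{u,a}\circ T_u$. These moves form a \emph{reset} of length $K$ if $T_w$ is a constant map whenever $|w|=K$.

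A vertex $q$ is an \emph{anchor} for a nonempty word $w$ if $q\edge{w}q$ and for each vertex $p$ there is a $k$ with $p\edge{w^k}q$.
\end{definition}

If a token is placed on every vertex, a reset is a strategy that gathers all the tokens while an opponent supplies the letters. Its existence can be tested on pairs. Let $D_0$ be the diagonal of $V^2$. Let $D_{i+1}$ consist of the pairs $(p,q)$ such that, for each letter $a$, there are edges $p\edge{a}p'$ and $q\edge{a}q'$ with $(p',q')\in D_i$. In a total graph with $n$ vertices we have $D_0\subseteq D_1\subseteq\cdots$, and the limit of this chain is $D_{n^2}$.

\begin{lemma}\label{lm:reset}
A total graph with $n$ vertices has a reset iff $D_{n^2}=V^2$. In that case every word of length at least $n^3$ has an anchor.
\end{lemma}
\begin{proof}
Given a reset of length $K$, downward induction on $|u|$ shows that $(T_u(p),T_u(q))\in D_{K-|u|}$. Hence $D_K=V^2$.

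Conversely, suppose $D_{n^2}=V^2$. Put a token on each vertex and play $n$ rounds of $n^2$ letters, always moving tokens on the same vertex together. At the start of a round choose two occupied vertices, if there are two. Move their tokens down the chain $(D_i)$ until they meet, and move the other tokens arbitrarily. Each round lowers the number of occupied vertices until only one is left. This is a reset of length $n^3$, and arbitrary further moves prolong it to any greater length. If $|w|\geq n^3$, the constant value $q$ of $T_w$ satisfies $p\edge{w}q$ for every $p$, including $p=q$. So $q$ is an anchor for $w$. \qed
\end{proof}

Call a graph \emph{admissible} if it is total, has a reset, and has an anchor for every nonempty word.

\begin{lemma}\label{lm:criterion}
Every admissible graph has a run. A graph has a surjective run iff it is admissible and strongly connected.
\end{lemma}

\pf{the upper bounds in Theorems~\ref{thm:exist} and~\ref{thm:run}}
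A set $U\subseteq V$ is the image of a run iff the induced subgraph $G[U]$ has a surjective run. Guess $U$. Check in polynomial time that $G[U]$ is total and strongly connected, and that it has a reset (Lemma~\ref{lm:reset}). Then universally choose a nonempty word $w$ with $|w|\le|U|^3$. Compute the relation $\edge{w}$ of $G[U]$ and its reflexive transitive closure, and check that $w$ has an anchor. By Lemmas~\ref{lm:reset} and~\ref{lm:criterion}, this $\SP$ procedure accepts the guess $U$ exactly when $U$ is the image of a run.

Now take an existential sentence of $\Lm$. Naming subterms and using~\eqref{eq:expand} and $\tau=\tau\bowtie\bullet$, we rewrite it in polynomial time as $\exists x_1\ldots x_k.\,\Phi\wedge\Psi$. Here $\Phi$ is a conjunction of equations
\[
x_i=\bullet,\qquad x_i=\overline{x_j},\qquad x_i=x_j\sqcup x_l,\qquad x_i=a\cdot x_j\quad(a\in\{0,1\}),
\]
and $\Psi$ is a Boolean combination of equations $x_i=x_j$.

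Let $V\subseteq\{0,1\}^k$ consist of the vectors that satisfy the equations of $\Phi$ of the first three kinds. Put $p\edge{b}q$ if, for every equation $x_i=a\cdot x_j$ of $\Phi$, we have $q_i=p_j$ when $b=a$ and $q_i=0$ when $b\neq a$. A tuple of shares satisfies $\Phi$ iff its characteristic function is a run of this graph. Moreover, $x_i=x_j$ holds iff $p_i=p_j$ for all $p$ in the image $U$ of the run. So we apply the procedure above to this graph, which has at most $2^k$ vertices, and also evaluate $\Psi$ on the guessed set $U$. \qed

\begin{example}
The solutions of $x=0\cdot x\sqcup 1\cdot\bar x$ are the runs of the two-vertex graph in which $0$ fixes both vertices and $1$ exchanges them. Its only total induced subgraph is the whole graph, in which two tokens never meet. Hence no share solves the equation.
\end{example}

\subsection{Constructing runs}

\pf{Lemma~\ref{lm:criterion}}
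Let $f$ be a surjective run that depends on the last $d$ letters. The graph is clearly total. Downward induction on $|u|\le d$ gives $(f(\eta u),f(\eta'u))\in D_{d-|u|}$, so there is a reset. The vertex $f({}^\omega w)$ is an anchor for $w$. Finally, $f(\eta)\edge{u}f(\eta')$ when $u$ consists of the last $d$ letters of $\eta'$, so the graph is strongly connected.

Now let $G$ be admissible. We assign a move to every history and letter in such a way that each long enough sequence of consecutive moves has a constant composite. There are three ingredients.

\smallskip
\emph{Reset moves.} Fix a reset $(T_{u,a})$ of some length $N\geq 2$. If $G$ is strongly connected, we choose it with the following extra property: every vertex is the value of a constant map $T_u$ with $|u|\le N$. To achieve this, start from a reset of length $K\geq2$, and take a walk through all vertices that begins at the value of $T_{0^K}$. If its label is $z$, prolong the reset to length $K+|z|$ so that on the input $0^Kz$ the gathered tokens follow this walk.

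\smallskip
\emph{Periodic moves.} Let $P$ be the set of primitive words (nonempty words that are not proper powers) of length less than $N$. For $w=aw'\in P$, write $\rho w=w'a$. In each rotation class of $P$ choose a representative, an anchor for it, and a closed walk at that anchor labelled by the representative. The rotations of a primitive word are distinct, so they index the positions of this walk. We obtain vertices $q_w$ for $w\in P$, with $q_w\edge{a}q_{\rho w}$ when $w$ begins with $a$.

Let $\delta(p,w)$ be the least $j$ such that the first $j$ letters of $w^\omega$ label a walk from $p$ to $q_{\rho^jw}$. It is finite: by totality we can walk until $w$ has rotated to its representative, and then use the anchor. Let $\Delta$ be the largest value of $\delta$. For each $w\in P$, with first letter $a$, choose an $a$-move $S_w$ such that
\[
S_w(q_w)=q_{\rho w},\qquad \delta(S_w(p),\rho w)<\delta(p,w)\quad\text{for }p\neq q_w.
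\]
Then $S_{\rho^{\Delta-1}w}\circ\cdots\circ S_{\rho w}\circ S_w$ is constant.

\smallskip
\emph{Signals.} Let $L=2N+\Delta$, and let $v_1,\ldots,v_m$ be the words of length $L$ that have no period less than $N$. One of them is $0^{L-1}1$. Consider a bi-infinite word $(s_t)_{t\in\mathbb{Z}}$, and let \emph{time $t$} be the moment just after $s_t$ is read. At stage $i=1,\ldots,m$, mark every time at which an occurrence of $v_i$ ends, unless it lies at distance less than $N$ from a time marked at an earlier stage. Then:
\begin{enumerate}
\item[(a)] Marked times are at least $N$ apart, because two closer occurrences of $v_i$ would give it a period less than $N$.
\item[(b)] If no marked time lies at distance less than $N$ from $t$, then $s_{t-L+1}\cdots s_t$ has a period less than $N$.
\item[(c)] By induction on the stage, whether $t$ is marked is a fixed function of the letters within distance $r=L+mN$ of $t$.
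\end{enumerate}
Say that a \emph{signal} occurs at time $t$ if $t-r$ is marked. By (c), this depends only on a bounded suffix of the history at time $t$, and not on later letters. By (a), signals are at least $N$ apart.

\smallskip
Given the history $\eta$ at time $t$ and the next letter $a$, define the $a$-move $C_{\eta,a}$ by the first case that applies:
\begin{enumerate}
\item If a signal occurred at a time $t-j$ with $0\le j<N$, take $T_{u,a}$, where $u$ consists of the last $j$ letters of $\eta$.
\item If the last $2N$ letters of $\eta$ have least period $k<N$, and the word $w$ formed by the last $k$ letters begins with $a$, take $S_w$. This $w$ is primitive because $k$ is least.
\item Otherwise take some fixed $a$-move.
\end{enumerate}
This move depends only on $a$ and a bounded suffix of $\eta$.

Let $H=r+L+2N$. We claim that the $H$ moves made between times $0$ and $H$ have a constant composite. It is enough to find a consecutive block of them with this property. If a signal occurs in $[0,H-N]$, the next $N$ moves carry out the whole reset, and we are done.

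Otherwise no time in $[0,L+N]$ is marked, so by (b) the word $s_1\cdots s_L$ has least period $k<N$. Each of its factors of length $2N$ also has least period $k$. Indeed, the least period of such a factor divides $k$ by the theorem of Fine and Wilf~\cite{fw} (a word of length at least $k+k'$ with periods $k$ and $k'$ has period $\gcd(k,k')$), and is therefore a period of the whole word. Hence case 2 applies at the times $2N,\ldots,L-1$. The moves made there are $S_w,S_{\rho w},\ldots,S_{\rho^{\Delta-1}w}$ for some $w\in P$, which proves the claim.

Let $f(\eta)$ be the constant value of the composite of the last $H$ moves along $\eta$. It depends on a bounded suffix of $\eta$. Also $f(\eta a)=C_{\eta,a}(f(\eta))$, since both sides are the value of the composite of the last $H+1$ moves along $\eta a$. So $f$ is a run.

Finally, a word containing $v_1$ has a marked time, so some history $\eta$ ends with a signal. For this history, $f(\eta u)=T_u(f(\eta))$ whenever $|u|\le N$. If $G$ is strongly connected, our choice of the reset makes $f$ surjective. \qed

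\subsection{Lower bounds}

Let $\varphi$ be a propositional formula in the variables $X_1,\ldots,X_m,Y_1,\ldots,Y_m$ in 3DNF. That is, $\varphi$ is a disjunction of \emph{terms}, each a consistent conjunction of at most three literals. Deciding $\exists X\forall Y.\,\varphi$ is $\SP$-complete~\cite{stockmeyer,wrathall}. We build a graph $G_\varphi$ whose runs choose $X$ on certain short periodic histories, and must exhibit a true term on a longer periodic history for each $Y$.

There are three kinds of \emph{colours}: the terms of $\varphi$; a \emph{lock} $\hat\lambda$ for each literal $\lambda$ over the variables $X_i$; and three \emph{neutral} colours. A term \emph{contains} its literals, the lock $\hat\lambda$ contains only $\lambda$, and a neutral colour contains nothing.

Let $\ell=2m+3$. A \emph{beat} occurs whenever the last two letters are $11$. The graph has \emph{idle} vertices $(b)$ and \emph{active} vertices $(b,t,\kappa,o)$. Here $b$ is the last letter, the counter $0\le t<\ell$ is the time since the last beat, $\kappa$ is a colour, and $o\in\{0,1\}$ is a flag. The $a$-edges leaving a vertex with first component $b$ are as follows.

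If $ba\neq 11$, there is exactly one edge. It leads to $(a)$ if the vertex is idle or has $t=\ell-1$. Otherwise it leads to $(a,t+1,\kappa,o')$. We put $o'=0$ if $t+1=2j$ for some $j\le m$ and $\kappa$ contains a literal that is falsified by $Y_j=a$, and $o'=o$ otherwise.

If $ba=11$, there is an edge to $(1,0,\kappa',1)$ for every colour $\kappa'$, subject to two restrictions when the source is active. We call $g=t+1$ the \emph{gap}.
\begin{enumerate}
\item[(R1)] If $g=i+2$ with $1\le i\le m$, and $\kappa$ contains a literal $\lambda$ over $X_i$, then $\kappa'=\hat\lambda$. We call such a beat \emph{forced}.
\item[(R2)] If $g=\ell$ and $\kappa'=\kappa$, then $\kappa$ is a term and $o=1$.
\end{enumerate}

\begin{lemma}\label{lm:hard}
The graph $G_\varphi$ has a run iff $\exists X\forall Y.\,\varphi$ is true.
\end{lemma}
\begin{proof}
Let $f$ be a run. On a history ending in $11$ it has a value $(1,0,\kappa,1)$, and we call $\kappa$ the colour of that history. Make $X_i$ true iff ${}^\omega(0^i11)$ has colour $\widehat{X_i}$. Suppose that the colour of some history $\eta$ contains a literal $\lambda$ over $X_i$. By (R1), $\eta(0^i11)^k$ has colour $\hat\lambda$ for every $k\geq1$. Since $f$ depends on boundedly many letters, so does ${}^\omega(0^i11)$. Hence $\lambda$ is true.

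Given values $y_1,\ldots,y_m$ for $Y$, let $w=0y_10y_2\cdots0y_m011$. In ${}^\omega w$ there is one beat for each copy of $w$, the gaps equal $\ell$, and all beats have the same colour. By (R2) this colour is a term whose literals over $Y$ are true. Its literals over $X$ are true by the previous paragraph. So $\forall Y.\,\varphi$ holds.

Conversely, fix values for $X$ such that $\forall Y.\,\varphi$ holds. Delete all vertices whose colour contains a false literal over $X$. We show that the remaining graph is admissible, which suffices by Lemma~\ref{lm:criterion}. Two choices are always available in it. At a gap $i+2$ with $1\le i\le m$, a token may take the lock of the true literal over $X_i$. At an unforced beat, it may take any remaining colour other than its current one. In particular the graph is total.

\emph{Reset.} After one letter, any two tokens have the same first component and see the same beats. If $\ell$ letters then pass without a beat, they meet at an idle vertex. Otherwise their counters agree after one beat. From there they either become idle together, or reach the next beat with the same gap. If this gap is $i+2$ with $1\le i\le m$, both take the true lock over $X_i$. If not, both take a neutral colour that differs from their two current colours. So any two tokens can meet within a bounded number of letters, and Lemma~\ref{lm:reset} gives a reset.

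\emph{Anchors.} Let $w$ be nonempty, and consider the bi-infinite word $\cdots www\cdots$. If it has no beats, the idle vertex for the last letter of $w$ is an anchor. Suppose it has $h\geq1$ beats for each copy of $w$. A colouring of these beats that obeys (R1) and (R2) determines a bi-infinite walk, because all other edges are deterministic. If the colouring repeats with $w$, so does the walk. Its vertex at the end of a copy of $w$ is then an anchor, provided that every token reading $w^\omega$ can join the walk.

Such a token sees the correct beats from its second letter on. Let it pass one of them, after which its counter is correct too. It then joins the walk as soon as it takes the walk's colour at a beat. There are three cases.
\begin{enumerate}
\item All gaps equal $i+2$ for a single $i$ with $1\le i\le m$. Colour every beat with the true lock over $X_i$. The token may take this colour at once.
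\item $h=1$ and $|w|=\ell$. The letters at distances $2,4,\ldots,2m$ after a beat give values for $Y$. Colour every beat with a fixed term that is true under $X$ and $Y$. This obeys (R2), and the token may take this colour at once.
\item In all other cases, use neutral colours, giving different colours to consecutive beats at gap $\ell$. This can be done periodically: a cycle of length $h\geq2$ is $3$-colourable, and for $h=1$ there is no gap $\ell$.

After a forced beat the token holds a lock, so its next beat is forced only if it has the same gap. As we are not in case 1, the token eventually meets an unforced beat. There it takes a neutral colour that differs from its current colour and from the walk's colour at the following beat. At that following beat it takes the walk's colour. \qed
\end{enumerate}
\end{proof}

\pf{the lower bounds in Theorems~\ref{thm:exist} and~\ref{thm:run}}
The graph $G_\varphi$ can be built in polynomial time, so Lemma~\ref{lm:hard} completes the proof of Theorem~\ref{thm:run}.

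A problem in $\SEXP$ asks, for an input $\alpha$, whether there is an $X$ such that a deterministic machine accepts $(\alpha,X,Y')$ for all $Y'$. The lengths of $X$ and $Y'$ and the running time are exponential in a polynomial of $|\alpha|$. The Cook--Levin tableau gives a 3CNF formula which says that $Z$ encodes a rejecting computation on $(\alpha,X,Y')$. Let $\varphi$ be its negation, let $Y=(Y',Z)$, and pad $X$ and $Y$ to equal length. Then $\alpha$ is a positive instance iff $\exists X\forall Y.\,\varphi$.

The variables of $\varphi$ have names of polynomial length, and its terms can be recognised in time polynomial in $|\alpha|$. Hence the vertices of $G_\varphi$ have binary codes of a common polynomial length $k$. We can construct in polynomial time Boolean circuits $E_0,E_1$ such that $E_a(p,q)=1$ iff $p$ and $q$ are codes of vertices with $p\edge{a}q$. Evaluate these circuits in the Boolean algebra $\T$, using one variable and one equation for each gate. Then
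\[
\exists x_1\ldots x_k.\ \bigwedge_{a\in\{0,1\}}E_a(x_1,\ldots,x_k,\,a^{-1}x_1,\ldots,a^{-1}x_k)=\bullet
\]
says that the characteristic function of $(x_1,\ldots,x_k)$ is a run of $G_\varphi$. By~\eqref{eq:quot}, this is an existentially quantified conjunction of equations of polynomial size. \qed

\section{Existential theory of two-sided structure $\Dm$}\label{sec:two}

We next add right multiplication by constants. Call a relation on $\T$ \emph{Diophantine} if it is defined in $\Dm$ by an existentially quantified conjunction of equations.

\begin{theorem}\label{thm:dioph}
A relation on $\T$ is Diophantine iff it is r.e.
\end{theorem}

All operations of $\Fm$ are computable, and constants can be substituted into the definition of a $\Sigma^0_1$-complete set of shares. Hence:

\begin{corollary}\label{cor:two}
The existential theories of $\Dm$ and $\Fm$ are $\Sigma^0_1$-complete. The graph of the unrestricted multiplication $\bowtie$ is Diophantine.
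\end{corollary}

The first step is to compare sets of leaves by means of equations. Recall that $x\sqsubseteq y$ is the equation $x\sqcup y=y$.

\begin{lemma}\label{lm:leaves}
Write $y\trianglelefteq x$ for $y\cdot0\sqsubseteq x\cdot0\,\wedge\,y\cdot1\sqsubseteq x\cdot1$. Then $y\trianglelefteq x$ iff $B(y)\subseteq B(x)$.
\end{lemma}
\begin{proof}
The direction from right to left is immediate. Suppose $y\trianglelefteq x$ and $u\in B(y)$. For each letter $a$ we have $[ua]\subseteq x\cdot a$, so $ua$ has a prefix $v_aa$ with $v_a\in B(x)$. Both $v_0$ and $v_1$ are prefixes of $u$, so they are equal, because $B(x)$ is prefix-free. If they were shorter than $u$, the next letter of $u$ would be both $0$ and $1$. Hence $u=v_0\in B(x)$. \qed
\end{proof}

For fixed words $u,u',v'$, we write
\[
(x:uW)\Rightarrow(y:u'Wv')\qquad\text{for the constraint}\qquad u'\cdot(u^{-1}x)\cdot v'\trianglelefteq y .
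\]
If $uw\in B(x)$ then $w\in B(u^{-1}x)$, and the converse holds unless a word of $B(x)$ is a proper prefix of $u$. So this constraint always implies
\begin{equation}\label{eq:rule}
uw\in B(x)\ \text{ implies }\ u'wv'\in B(y),\quad\text{for all words }w,
\end{equation}
and it is equivalent to~\eqref{eq:rule} when no word of $B(x)$ is shorter than $u$.

The second step presents an r.e. set of shares by a rewriting system which lists the leaves of its members. For $x\in\T_d$ and $|u|=d$, note that $u^{-1}x\in\{\bullet,\circ\}$.

\begin{lemma}\label{lm:machine}
Let $R\subseteq\T$ be nonempty and r.e. There are a finite alphabet $\Gamma\supseteq\{0,1,\square,\$,\mathsf{s},\mathsf{r},\mathsf{o}_\bullet,\mathsf{o}_\circ\}$ and finitely many rewrite rules $\alpha\to\beta$ over $\Gamma$, with $|\alpha|=|\beta|\le3$ and with $\$$ occurring only as the last letter of both sides, such that the following holds. Let $W_n$ be the set of words derivable from $\mathsf{s}\,\square^n\$$, and call $n$ \emph{good} if no word of $W_n$ contains $\mathsf{r}$.
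\begin{enumerate}
\item For each good $n$ there are $1\le d\le n$ and $x_n\in R\cap\T_d$ such that the words of $W_n$ containing $\mathsf{o}_\bullet$ or $\mathsf{o}_\circ$ are exactly the words $\mathsf{o}_c\,\square^{n-d}u\,\$$ with $u\in\{0,1\}^d$ and $c=u^{-1}x_n$.
\item Every member of $R$ equals $x_n$ for some good $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a computable enumeration $y_0,y_1,\ldots$ of $R$. A nondeterministic Turing machine starts in state $\mathsf{s}$ on $n$ blank cells followed by the end marker $\$$. It marks its leftmost cell so as never to leave the tape. It counts the cells and finds the exponent $i$ of $2$ in $n+1$. It computes $y_i$ and the least $d\geq1$ with $y_i\in\T_d$, and guesses $u\in\{0,1\}^d$. Finally it overwrites the tape with $\square^{n-d}u$ and halts on the leftmost cell in state $\mathsf{o}_c$, where $c=u^{-1}y_i$. Whenever it needs more than $n$ cells, it halts in state $\mathsf{r}$.

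Write configurations with the state in front of the scanned cell. The transitions are then rewrite rules of the required form. If $n$ is good, every branch completes its work, which gives item 1 with $x_n=y_i$. For fixed $i$ the machine needs $O(\log n)$ cells of working space. So all large $n$ with exponent $i$ are good, which gives item 2. \qed
\end{proof}

\pf{Theorem~\ref{thm:dioph}}
Diophantine relations are clearly r.e. For the converse, the pairing term lets us assume $R\subseteq\T$. The empty set is defined by $\bullet=\circ$, so let $R$ be nonempty and apply Lemma~\ref{lm:machine}. Code the letters $A\in\Gamma$ by distinct binary words $\gamma(A)$ of equal length, all ending in $0$, and extend $\gamma$ to words.

We define $x\in R$ by the constraints below, in which all variables other than $x$ are existentially quantified. The indices range over $A\in\Gamma$, the rules $\alpha\to\beta$, $c\in\{\bullet,\circ\}$ and $a\in\{0,1\}$.
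\begin{enumerate}
\item[(a)] \emph{Start:} $p=[\gamma(\$)]\sqcup\gamma(\square)\cdot p'$, \ $p'\trianglelefteq p$, \ and \ $\gamma(\mathsf{s})\cdot(p\sqcap\overline{p'})\trianglelefteq z$.
\item[(b)] \emph{Rotate and rewrite:}
\[
(z:\gamma(A)W)\Rightarrow(z:W\gamma(A)),\qquad (z:\gamma(\alpha)W)\Rightarrow(z:\gamma(\beta)W).
\]
\item[(c)] \emph{Do not reject:} $z\sqcap[\gamma(\mathsf{r})]=\circ$.
\item[(d)] \emph{Extract the outputs:}
\[
(z:\gamma(\mathsf{o}_c)W)\Rightarrow(s_c:W),\qquad (s_c:\gamma(\square)W)\Rightarrow(s_c:W).
\]
\item[(e)] \emph{Decode:} $(y:\gamma(a)W)\Rightarrow(t_{c,a}:Wa)$, for each variable $y$ among $s_c,t_{c,0},t_{c,1}$.
\item[(f)] \emph{Compare:} $\gamma(\$)^{-1}t_{\bullet,a}\sqsubseteq x$ \ and \ $\gamma(\$)^{-1}t_{\circ,a}\sqsubseteq\bar x$.
\end{enumerate}

Suppose that the constraints hold. The set $\{\gamma(\$)\}\cup\gamma(\square)B(p')$ is reduced, so it equals $B(p)$. Since $B(p')\subseteq B(p)$, induction on length shows that for some $n$,
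\begin{equation}\label{eq:start}
B(p)=\{\gamma(\square^i\$):0\le i\le n\},\qquad B(p')=\{\gamma(\square^i\$):0\le i<n\}.
\end{equation}
So $p\sqcap\overline{p'}=[\gamma(\square^n\$)]$, and $\gamma(\mathsf{s}\,\square^n\$)\in B(z)$. By (b), $B(z)$ contains the code of every rotation of every word of $W_n$. By (c), $n$ is good. Let $d$ be as in Lemma~\ref{lm:machine}, let $u\in\{0,1\}^d$, and put $c=u^{-1}x_n$. By (d), $\gamma(u\$)\in B(s_c)$. Applying (e) $d$ times gives $\gamma(\$)u\in B(t_{c,a})$, where $a$ is the last letter of $u$. By (f), $u^{-1}x=c$. This holds for all $u$, so $x=x_n\in R$.

Conversely, let $x=x_n$ with $n$ good. Define $p,p'$ by~\eqref{eq:start}, and let $B(z)$ be the set of codes of rotations of words of $W_n$. With $U_c=\{u\in\{0,1\}^d:u^{-1}x=c\}$, let
\begin{align*}
B(s_c)&=\{\gamma(\square^iu\$):0\le i\le n-d,\ u\in U_c\},\\
B(t_{c,a})&=\{\gamma(u''\$)\,u':u'u''\in U_c,\ u'\text{ ends in }a\}.
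\end{align*}
These sets are reduced. Within each of them all words end in the same letter. The words of $B(z)$ have equal length, and in the other sets the position of the first block $\gamma(\$)$ determines the length of a word, so each set is prefix-free.

No word of these sets is shorter than a pattern against which it is matched, so it is enough to check (b), (d) and (e) in the form~\eqref{eq:rule}. Because $\$$ can only be the last letter of $\alpha$, an occurrence of $\alpha$ at the front of a rotated word comes from an occurrence in the word itself. This gives (b). The other constraints follow directly from the definitions and Lemma~\ref{lm:machine}. \qed

\section{First-order theory of left structure $\Lm$}\label{sec:alt}

We return to $\Lm$ and show that a single quantifier alternation makes up for the missing right multiplication.

\begin{theorem}\label{thm:alt}
A relation on $\T$ is $\exists_2$-definable in $\Lm$ iff it is r.e.
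\end{theorem}

This determines the whole quantifier hierarchy.

\begin{corollary}\label{cor:hier}
Let $k\geq1$. A relation on $\T$ is $\Sigma^0_k$ iff it is $\exists_{k+1}$-definable in $\Lm$, iff it is $\exists_k$-definable in $\Dm$, iff it is $\exists_k$-definable in $\Fm$. The corresponding sets of true sentences are $\Sigma^0_k$-complete. The first-order theory of each of the three structures is many-one equivalent to true arithmetic, and $\bowtie$ is definable in $\Lm$.
\end{corollary}
\begin{proof}
The statements on definability follow from Theorems~\ref{thm:dioph} and~\ref{thm:alt} by taking complements and projections. Substituting constants into the definition of a $\Sigma^0_k$-complete set gives hardness. For membership, quantifier-free sentences are decidable in all three structures, and in $\Lm$ Theorem~\ref{thm:exist} decides the innermost block too. Finally, transport $+$ and $\times$ along a computable bijection $\mathbb{N}\to\T$. Their graphs are r.e., hence definable, so true arithmetic reduces to each theory. The converse holds for every computable structure. \qed
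\end{proof}

The theorem rests on the following fact.

\begin{lemma}\label{lm:right}
The relation $y=x\cdot0$ is $\exists_2$-definable in $\Lm$.
\end{lemma}

\pf{Theorem~\ref{thm:alt}}
By Theorem~\ref{thm:exist}, universal sentences of $\Lm$ with arbitrary constants are decidable. So an $\exists_2$-definable relation is a projection of a decidable one, and is r.e.

Conversely, an r.e. relation is Diophantine by Theorem~\ref{thm:dioph}. Using~\eqref{eq:expand} and naming subterms, we may assume that right multiplication occurs in its definition only in conjuncts $y=x\cdot0$. Replace these using Lemma~\ref{lm:right}. The result is equivalent to an $\exists_2$ formula, since such formulae are closed under conjunction and existential quantification. \qed

\subsection{Coding finite sets of shares}

To prove Lemma~\ref{lm:right}, we simulate a quantifier over finite sets of shares. The tool is a small program that acts on points. For shares $c$ and $e$, consider the loop
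\[
\textbf{while }\xi\in e\textbf{ do }\ \xi:=(\textbf{if }\xi\in c\textbf{ then }1\xi\textbf{ else }0\xi).
\]
Let $\WP(c,e,y)$ be its weakest precondition for $y$: the set of points from which the loop stops at a point of $y$. We say that the loop \emph{terminates} if it stops from every point.

\begin{lemma}\label{lm:loop}
For all shares $c,e,y$, the set $\WP(c,e,y)$ is a share, and it is a solution $g$ of
\begin{equation}\label{eq:loop}
g=(\bar e\sqcap y)\ \sqcup\ (e\sqcap\bar c\sqcap0^{-1}g)\ \sqcup\ (e\sqcap c\sqcap1^{-1}g).
\end{equation}
If the loop terminates, it is the only solution.
\end{lemma}
\begin{proof}
Let $c,e,y\in\T_d$. Two points that agree on their first $d$ letters pass the same tests, and still agree on their first $d$ letters after an iteration. Hence $\WP(c,e,y)\in\T_d$. Equation~\eqref{eq:loop} says that $g$ agrees with $y$ outside $e$, and that an iteration from a point of $e$ does not change membership in $g$. The set $\WP(c,e,y)$ has both properties, and they determine $g$ at every point from which the loop stops. \qed
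\end{proof}

Write $y\leftrightarrow r$ for $(y\sqcap r)\sqcup(\bar y\sqcap\bar r)$. For a tuple $\vec p=(e_1,c_2,e_2,c_3,e_3,s,r)$, let $\In(y;\vec p)$ be the conjunction of
\begin{gather}
y=1^{-1}\,\WP\big(\circ,\,e_1,\,\WP(c_2,e_2,y)\big),\label{eq:height}\\
s\sqcap\WP\big(c_3,\ e_3\sqcap(y\leftrightarrow r),\ \overline{e_3}\big)\neq\circ.\label{eq:table}
\end{gather}
For suitable parameters, the first condition bounds the height of $y$, and the second looks $y$ up in a table.

\begin{lemma}\label{lm:code}
For every finite $S\subseteq\T$ there is a tuple $\vec p$ such that, for every share $y$, the three loops in $\In(y;\vec p)$ terminate, and $\In(y;\vec p)$ holds iff $y\in S$.
\end{lemma}
\begin{proof}
Let $S=\{y_1,\ldots,y_k\}\subseteq\T_d$ with $d\geq1$. We use the following observation twice. If $|v|\le n$, then the first occurrence of $0^n1$ in a point $v0^n1\xi$ is the displayed one, because an earlier occurrence would have to lie inside $v$. So the point determines $v$ and $\xi$.

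\emph{Bounding the height.} Let $e_1=\overline{[0^d]}$. The first loop prefixes zeros until the point begins with $0^d$. It terminates, and it takes $1\xi$ to $0^d1\xi$.

Next consider the sets $[v0^d1u]$, where $|u|=d$ and $v$ is a suffix of $u$. By the observation, they are pairwise disjoint. Let $e_2$ be the union of those with $v\neq u$, and $c_2$ the union of those for which $1v$ is a suffix of $u$. Each iteration of the second loop extends $v$ to the next longer suffix of $u$. So this loop terminates, and it takes $0^d1\xi$ to $u0^d1\xi$, where $u$ is the prefix of $\xi$ of length $d$. Therefore~\eqref{eq:height} says that
\[
\xi\in y\iff u0^d1\xi\in y\qquad\text{for all }u\in\{0,1\}^d\text{ and }\xi\in[u].
\]
This holds if $y\in\T_d$, since both points begin with $u$. Conversely, suppose that it holds. The new point again lies in $[u]$, so we can iterate and obtain $\xi\in y\iff(u0^d1)^j\xi\in y$ for all $j$. When $j$ exceeds the height of $y$, the right-hand side does not depend on $\xi$. So membership in $y$ is constant on $[u]$. We conclude that~\eqref{eq:height} holds iff $y\in\T_d$.

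\emph{The table.} Let $w$ be the letter $0$ followed by all words of length $d$, and let $n=|w|$. The sets
\[
Z_{v,i}=[v\,0^n1\,0^i1]\qquad(v\text{ a suffix of }w,\ \ 1\le i\le k)
\]
are pairwise disjoint, again by the observation. Let $s$ be the union of those with $v=\epsilon$, let $e_3$ be the union of those with $v\neq w$, and let $c_3$ be the union of those for which $1v$ is a suffix of $w$. Put $r=\bigsqcup_{v,i}(Z_{v,i}\sqcap y_i)$.

The guard of the third loop is contained in $e_3$, and each iteration extends $v$ to the next longer suffix of $w$. So the loop terminates for every $y$. Started at $\zeta\in Z_{\epsilon,i}$, it stops outside $e_3$ iff $y$ and $y_i$ agree at $v\zeta$ for every proper suffix $v$ of $w$. Every word of length $d$ is a prefix of such a suffix. For $y\in\T_d$, the agreement therefore means that $y=y_i$. Hence, in the presence of~\eqref{eq:height}, condition~\eqref{eq:table} holds iff $y\in S$. \qed
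\end{proof}

We do not need a formula that recognises these particular tuples. Every tuple $\vec p$ defines \emph{some} set of shares, and that is enough for the following translation.

\begin{lemma}\label{lm:set}
Let $\theta(S,\vec x,\vec y)$ be a quantifier-free formula of $\Lm$, possibly with quotients, in which a new unary predicate $S$ may occur. Suppose that for each $\vec x$, if some set $S\subseteq\T$ satisfies $\forall\vec y.\,\theta$, then some finite set does. Then $\exists S\,\forall\vec y.\,\theta$ is equivalent to an $\exists_2$ formula of $\Lm$.
\end{lemma}
\begin{proof}
Replace every atom $S(t)$ of $\theta$ by $\In(t;\vec p)$. Then, working from the inside out, replace each $\WP$ term by a fresh variable and record its equation~\eqref{eq:loop}. Call the fresh variables $\vec g$, the conjunction of the recorded equations $E$, and the resulting formula $\theta'$. Consider
\[
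\exists\vec p\ \forall\vec y\,\forall\vec g.\ E\rightarrow\theta' .
\]
Eliminating quotients with further universal variables makes this an $\exists_2$ formula of $\Lm$.

Suppose that it holds with witness $\vec p$. By Lemma~\ref{lm:loop}, the actual values of the $\WP$ terms are shares that satisfy $E$, whether or not the loops terminate. Substituting them for $\vec g$ shows that the set $S=\{z:\In(z;\vec p)\}$ satisfies $\forall\vec y.\,\theta$.

Conversely, suppose that some $S$ satisfies $\forall\vec y.\,\theta$. Take $S$ finite, and take $\vec p$ from Lemma~\ref{lm:code}. All loops terminate, so by Lemma~\ref{lm:loop} the equations $E$ force each variable in $\vec g$ to have the value of the term it replaced. Then $\theta'$ has the same truth value as $\theta$. \qed
\end{proof}

\pf{Lemma~\ref{lm:right}}
Consider the sets $S$ that contain $\struct{x,y}$ and satisfy the following for all $x',y'$ with $\struct{x',y'}\in S$:
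\begin{enumerate}
\item if $x'=\circ$ then $y'=\circ$, and if $x'=\bullet$ then $y'=[0]$;
\item if $x'\notin\{\circ,\bullet\}$ then $\struct{a^{-1}x',a^{-1}y'}\in S$ for both letters $a$.
\end{enumerate}
For $x'\notin\{\circ,\bullet\}$, the shares $a^{-1}x'$ are the two immediate subtrees of $x'$, and $a^{-1}(x'\cdot0)=(a^{-1}x')\cdot0$. Induction on the height of $x'$ therefore shows that every member $\struct{x',y'}$ of such a set, finite or not, satisfies $y'=x'\cdot0$. In particular $y=x\cdot0$.

Conversely, if $y=x\cdot0$, then the finite set $\{\struct{x',x'\cdot0}:x'\text{ a subtree of }x\}$ meets the conditions. They have the form $\forall x'\forall y'.\,\theta$, so Lemma~\ref{lm:set} applies. \qed

\subsection{Consequences for share solvers}

The formulae above use disjunction and arbitrary Boolean terms, but neither is essential. Recall the left systems of \S\ref{sub:program}, which consist of additive equations and nonzero constraints.

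\begin{corollary}\label{cor:entail}
Satisfiability of left systems is $\SEXP$-complete. Entailment between left systems is $\Pi^0_1$-complete, even for a fixed consequent.
\end{corollary}
\begin{proof}
Both upper bounds follow from Theorem~\ref{thm:exist}. For the lower bounds, note that
\begin{align*}
y=\bar x&\iff x\oplus y=\bullet,\\
y=\tau\bowtie x&\iff(\tau\bowtie x)\oplus\circ=y,\\
z=x\sqcap y&\iff\exists x',y',w.\ \ z\oplus x'=x\,\wedge\,z\oplus y'=y\,\wedge\,x\oplus y'=w.
\end{align*}
By naming subterms and using De Morgan's laws, we can thus turn any conjunction of equations and nonzero constraints of $\Lm$ into an existentially quantified left system in polynomial time. With Theorem~\ref{thm:exist}, this gives the hardness of satisfiability.

By Theorem~\ref{thm:alt}, a $\Pi^0_1$-complete set of shares $x$ is defined by a formula $\forall\vec p\,\exists\vec y.\,\theta$ with $\theta$ quantifier-free. Write $\theta$ as $\bigvee_i(t_i=\circ\wedge\bigwedge_jt_{ij}\neq\circ)$. The equation $b=\struct{b,b}$ has only the solutions $\circ$ and $\bullet$, since for any other $b$ its right side is higher than its left. So $\theta$ holds iff there are shares $b_i$ with
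\[
\bigsqcup_ib_i=\bullet\ \wedge\ \bigwedge_i\Big(b_i=\struct{b_i,b_i}\ \wedge\ b_i\sqcap t_i=\circ\ \wedge\ \bigwedge_j\overline{b_i}\sqcup t_{ij}\neq\circ\Big).
\]
Hence $\exists\vec y.\,\theta$ is equivalent to $\exists\vec z.\,\Psi$ for a fixed left system $\Psi$. A share $\tau$ belongs to the complete set iff the entailment $\forall x\,\forall\vec p.\,(x\oplus\circ=\tau\rightarrow\exists\vec z.\,\Psi)$ is valid. \qed
\end{proof}

\section{Future work and conclusion}\label{sec:conclude}

Once the Boolean operators are present, the two sides of tree share multiplication behave very differently. Constants on the right leave the entire first-order theory decidable~\cite{le16}. Constants on the left leave satisfiability decidable, at the level $\SEXP$, but one quantifier alternation defines every r.e. relation. With constants on both sides, existentially quantified equations do the same. A complete solver for equations and nonzero constraints can therefore support left multiplication in satisfiability queries, but not in general entailments, and it cannot support both sides in either.

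Two questions remain. First, our undecidable entailments have nonzero constraints in the consequent, and condition~\eqref{eq:table} depends on such a constraint. We do not know whether entailment between left systems consisting only of equations is decidable. Second, our upper bound builds a graph that is exponential in the number of subterms. It would be useful to identify classes of verification conditions for which resets and anchors can be found without constructing this graph.

\begin{thebibliography}{99}

\bibitem{boyland}
Boyland, J.: Checking interference with fractional permissions. In: SAS (2003)

\bibitem{dockins}
Dockins, R., Hobor, A., Appel, A.W.: A fresh look at separation algebras and share accounting. In: APLAS (2009)

\bibitem{fw}
Fine, N.J., Wilf, H.S.: Uniqueness theorems for periodic functions. Proc. Amer. Math. Soc. 16 (1965)

\bibitem{vangool}
van Gool, S.: Unification for temporal logic via duality and automata. Abstract, TACL (2024). \url{https://iiia.csic.es/tacl2024/abstracts/conference/contributed/TACL_2024_paper_48.pdf}

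\bibitem{krieger}
Krieger, W.: On the subsystems of topological Markov chains. Ergodic Theory Dynam. Systems 2 (1982)

\bibitem{le12}
Le, X.B., Gherghina, C., Hobor, A.: Decision procedures over sophisticated fractional permissions. In: APLAS (2012)

\bibitem{lehobor}
Le, X.B., Hobor, A.: Logical reasoning for disjoint permissions. In: ESOP (2018)

\bibitem{le16}
Le, X.B., Hobor, A., Lin, A.W.: Decidability and complexity of tree share formulas. In: FSTTCS (2016)

\bibitem{le18}
Le, X.B., Hobor, A., Lin, A.W.: Complexity analysis of tree share structure. In: APLAS (2018). arXiv:2010.02340

\bibitem{le17}
Le, X.B., Nguyen, T.T., Chin, W.N., Hobor, A.: A certified decision procedure for tree shares. In: ICFEM (2017)

\bibitem{mat}
Matiyasevich, Y.: Enumerable sets are Diophantine. Dokl. Akad. Nauk SSSR 191 (1970)

\bibitem{okhotin}
Okhotin, A.: Decision problems for language equations. J. Comput. Syst. Sci. 76 (2010)

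\bibitem{post}
Post, E.L.: Formal reductions of the general combinatorial decision problem. Amer. J. Math. 65 (1943)

\bibitem{salo}
Salo, V., T\"orm\"a, I.: Category theory of symbolic dynamics. Theor. Comput. Sci. 567 (2015). arXiv:1309.2456

\bibitem{stockmeyer}
Stockmeyer, L.J.: The polynomial-time hierarchy. Theor. Comput. Sci. 3 (1976)

\bibitem{wrathall}
Wrathall, C.: Complete sets and the polynomial-time hierarchy. Theor. Comput. Sci. 3 (1976)

\end{thebibliography}

\end{document}
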